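\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Exact and Approximate Equilibria in Scheduling Games\\ with Machine-Dependent Priority Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game in which every job selects a machine so as to finish early, and every machine orders its jobs by its own priority list. Ravindran Vijayalakshmi, Schr\"oder and Tamir proved that deciding the existence of a pure Nash equilibrium is NP-complete on an unbounded number of related machines, and asked about approximate equilibria. We strengthen their theorem in two directions. First, the problem is NP-complete for every fixed vector of at least three rational speeds that are not all equal. This is best possible, since all other speed vectors guarantee an equilibrium. Second, when the number of machines is part of the input, it is NP-hard to distinguish games with an exact equilibrium from games with no $\alpha$-approximate one, for every fixed $1\le\alpha<4/3$ on related machines and every fixed $1\le\alpha<2$ on unrelated machines. On the positive side, every game, even on unrelated machines, has a $4.57$-approximate pure equilibrium, and one can be computed in polynomial time.
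\end{abstract}

\section{Introduction}
When the jobs of a scheduling problem belong to independent users, the operator of the system does not control their assignment. What it can control is the order in which each machine serves the jobs that come to it. Such local rules are known as coordination mechanisms \cite{CKN}. They induce a game among the jobs, and they are usually evaluated by the quality of the pure Nash equilibria (NE) of this game.

This evaluation presupposes that a stable schedule exists. If all machines use the same order, one is obtained by letting the jobs choose one after the other. Ravindran Vijayalakshmi, Schr\"oder and Tamir \cite{RST} showed that the situation changes when each machine has its own priority list. An NE still exists on two related machines and on identical machines, but in general it may not exist, and deciding whether it does is NP-complete.

Their reduction needs many machines, and the instability behind it is slight: each of their examples on related machines has a schedule in which no job can gain even two percent. It is therefore natural to ask whether the problem becomes easy with few machines, or with jobs that ignore small gains. The existence and computation of approximate equilibria is posed as an open problem in \cite{RST}. In this paper we show that the hardness survives each of these two relaxations, and that stability within a constant factor can nevertheless always be achieved.

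\subsection{The Model}
A game consists of a set $N$ of $n$ jobs, a set $M$ of $m$ machines, a processing time $p_{ij}>0$ for every job $i$ and machine $j$, and a \emph{priority list} $\pi_j$ for every machine $j$, which is a linear order of $N$. In this generality the machines are \emph{unrelated}. They are \emph{related} if $p_{ij}=p_i/s_j$, where $p_i$ is the \emph{size} of job $i$ and $s_j$ is the \emph{speed} of machine $j$. In computational statements all data are rational and given in binary.

A profile $\sigma\in M^N$ specifies a machine for every job. Each machine processes its jobs in the order of its list, from time $0$ and without idle time. The cost $C_i(\sigma)$ of job $i$ is its completion time. We say that $i$ \emph{pays} $C_i(j,\sigma_{-i})$ on machine $j$. This is $p_{ij}$ plus the total processing time of the jobs on $j$ that precede $i$ in $\pi_j$.

\begin{definition}
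Let $\alpha\ge1$. Job $i$ is \emph{$\alpha$-stable} in $\sigma$ if $C_i(\sigma)\le\alpha\, C_i(j,\sigma_{-i})$ for every machine $j$. A profile is an \emph{$\alpha$-NE} if all jobs are $\alpha$-stable. For $\alpha=1$ we simply say \emph{stable} and \emph{NE}.
\end{definition}

Our constructions use \emph{restricted} games as an intermediate step. In a restricted game a list may omit jobs, and a job is \emph{allowed} only on the machines that list it. Every job is allowed on some machine, and profiles and deviations use allowed machines only. All our theorems concern unrestricted games.

\subsection{Our Contribution}
We first determine the complexity of equilibrium existence for every fixed set of related machines with rational speeds. If there are at least three machines and their speeds are not all equal, the problem is NP-complete (Theorem~\ref{thm:fixed}). In all other cases an NE is known to exist. In particular, the hardness theorem of \cite{RST} holds already on three machines, even if two have the same speed and the speed of the third is arbitrarily close to theirs. The reduction is from Subset Sum, so this hardness is in the weak sense.

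We then turn to approximate equilibria. We give a polynomial-time algorithm that finds a $\frac{5+\sqrt{17}}2$-NE of every game on unrelated machines (Theorem~\ref{thm:alg}). To our knowledge, no constant factor was known before, even for related machines.

Finally, we prove a gap version of the hardness theorem, with the number of machines part of the input (Theorem~\ref{thm:gap}). It is strongly NP-hard to distinguish games with an NE from games with no $\alpha$-NE, for every fixed $\alpha<4/3$ on related machines and every fixed $\alpha<2$ on unrelated machines. For comparison, the related-machine examples of \cite{RST} have a $1.02$-NE, and the unrelated-machine example has an $8/7$-NE. Our upper and lower bounds on the factor do not match. Table~\ref{tab:results} collects the results.

\begin{table}[htbp]
\centering
\begin{tabular}{|l||c|c|}
\hline
Setting & Always exists & Existence is NP-hard\\
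\hline\hline
NE, fixed speeds & $m\le2$ or equal speeds \cite{RST,CQ} & all other speeds\\
\hline
$\alpha$-NE, related machines & $\alpha\ge4.57$ & $\alpha<4/3$\\
\hline
$\alpha$-NE, unrelated machines & $\alpha\ge4.57$ & $\alpha<2$\\
\hline
\end{tabular}
\caption{Existence of exact and approximate equilibria. Entries without a reference are proved here. In the last two rows $m$ is part of the input.}
\label{tab:results}
\end{table}

\subsection{Related Work}
Coordination mechanisms were introduced by Christodoulou et al.~\cite{CKN}, and Immorlica et al.~\cite{ILMS} analyzed the standard policies in several machine environments. Azar et al.~\cite{AJM} showed that a natural ordering policy on unrelated machines need not induce an NE. For arbitrary lists, Correa and Queyranne~\cite{CQ} proved that an NE exists on identical machines.

The work closest to ours is \cite{RST}. Besides the NP-completeness result, it establishes existence for two related machines and for unit jobs, and it bounds the inefficiency of equilibria. We borrow two ideas from it. Our Example~\ref{ex:test} is a parametrized form of the interaction among the jobs $b,c,d$ in its first example, and Lemma~\ref{lem:restrict} develops its use of long dummy jobs to keep other jobs off a machine. Later papers change the model. Lavie and Tamir~\cite{LT} study rank-based utilities, and Borenstein and Tamir~\cite{BT} study time-dependent processing times. Both prove that the existence of an exact NE in their model is NP-complete, by reductions from $3$-dimensional matching.

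Our algorithm is a form of the deferred acceptance procedure of Gale and Shapley~\cite{GS}. Dean et al.~\cite{DGI} adapted that procedure to jobs of different sizes by letting a machine exceed its capacity by one job; see also Cseh and Dean~\cite{CD}. Our rejection rule is in the same spirit. The difference is that our machines have no capacities, so the load of every prefix of every list has to be controlled. Turning a game without approximate equilibria into a gap hardness result is also a known strategy; Christodoulou et al.~\cite{CGGPW} use it for weighted congestion games.

\section{Equilibrium Existence for Fixed Speeds}\label{sec:fixed}
In this section we classify all speed vectors. We begin by showing that restricted games can be simulated without changing the machines.

\begin{lemma}\label{lem:restrict}
For every restricted game $G$ there is an unrestricted game $G'$ on the same machines such that
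\begin{enumerate}
\item[(a)] if $G$ has an NE, then so does $G'$;
\item[(b)] for every $1\le\alpha\le2$, if $G'$ has an $\alpha$-NE, then so does $G$.
\end{enumerate}
On unrelated machines, $G'$ can be built in polynomial time. On related machines, $G'$ has the same speeds as $G$ and can be built in time polynomial in the size of $G$ and in $\rho=\lceil s_{\max}/s_{\min}\rceil$.
\end{lemma}
\begin{proof}
On unrelated machines, let $W$ be the sum of all processing times in $G$. Append to each list the jobs that it omits, with processing time $3W$. A job pays at most $W$ on an allowed machine and at least $3W$ elsewhere, which gives (a) and (b).

On related machines, let $W$ be the total size of the jobs. Add $4m\rho+1$ \emph{fillers} of size $H=2\rho W$. The new list of a machine consists of its old list, then the fillers in an order common to all machines, and then the omitted jobs.

Consider a profile in which all fillers are $2$-stable. If some machine had no filler, every filler would pay at most $(W+H)/s_{\min}\le2H/s_{\min}$ there, and would thus have cost at most $4H/s_{\min}$. Each machine would then hold at most $4\rho$ fillers, which is impossible. So every machine holds a filler. Consequently, an original job pays at most $W/s_{\min}$ on an allowed machine, and more than $H/s_{\max}\ge2W/s_{\min}$ on any other machine.

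In an $\alpha$-NE of $G'$ the original jobs are therefore on allowed machines. On allowed machines they pay the same as in $G$, which proves (b). For (a), take an NE of $G$ and add the fillers in their common order, each on a machine where it pays least. All fillers are then stable, and by the previous paragraph so are the original jobs.
\end{proof}

For the rest of the section, $M_1,M_2,M_3$ are three related machines with $s_1>s_2$. The speed $s_3$ is arbitrary. We normalize $s_1=1$ and $s_2=1/r$, and write $\theta=r-1>0$. A job of size $p$ that would start at time $x$ on $M_1$ and at time $y$ on $M_2$ pays $x+p$ and $y+rp$ respectively. Hence
\begin{equation}\label{eq:pref}
\text{it prefers $M_1$ if } x-y<\theta p,\qquad\text{and it prefers $M_2$ if } x-y>\theta p .
\end{equation}

\begin{example}\label{ex:test}
There are three jobs $b,c,d$ of sizes $1$, $3$ and $p_d=1+4/\theta$. The restricted lists are $\pi_1=(b,c,d)$, $\pi_2=(d,b)$ and $\pi_3=(c)$. Because of jobs of higher priority, machine $M_j$ becomes available only at time $t_j$. Let $\Delta=t_1-t_2$ and assume that
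\begin{equation}\label{eq:window}
\theta<\Delta<\theta+4,\qquad t_1+3<t_3+3/s_3<t_1+4 .
\end{equation}
Note that $\theta p_d=\theta+4$. If $d$ is on $M_1$, then $b$ prefers $M_2$, as $\Delta>\theta$. If $d$ is on $M_2$, then $b$ prefers $M_1$, as $\Delta-rp_d<\Delta-\theta p_d<0$. By the second condition in \eqref{eq:window}, job $c$ prefers $M_3$ if $b$ is on $M_1$, and prefers $M_1$ otherwise. Thus $b$ and $c$ are both stable in exactly two assignments.
\begin{enumerate}
\item[(I)] Job $b$ is on $M_1$, $c$ is on $M_3$, and $d$ is on $M_2$. Here $d$ is stable if and only if $\Delta+1\ge\theta p_d$, that is, $\Delta\ge\theta+3$.
\item[(II)] Job $b$ is on $M_2$, and $c,d$ are on $M_1$. Here $d$ is stable if and only if $\Delta+3\le\theta p_d$, that is, $\Delta\le\theta+1$.
\end{enumerate}
In particular, there is no NE if $\theta+1<\Delta<\theta+3$.
\end{example}

The example tests an inequality on $\Delta$. In the following reduction the jobs first encode a subset sum in $\Delta$, and two copies of the example then compare it with the target.

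\begin{theorem}\label{thm:fixed}
Fix $m\ge3$ related machines whose speeds are rational and not all equal. It is NP-complete to decide whether a game on these machines has an NE.
\end{theorem}
\begin{proof}
A profile can be tested for stability in polynomial time, so the problem is in NP. For hardness, Lemma~\ref{lem:restrict} lets us build a restricted game, since $\rho$ is a constant. Choose $M_1,M_2,M_3$ as above and leave all other lists empty.

We reduce from Subset Sum \cite{GJ}: given positive integers $a_1,\dots,a_k$ and $B\le\sum_ia_i$, decide whether $\sum_{i\in I}a_i=B$ for some $I\subseteq\{1,\dots,k\}$. We multiply all these numbers by a common positive rational so that
\begin{equation}\label{eq:small}
(1+r)\sum_{i=1}^k a_i<\tfrac12\min\{1,\theta\}.
\end{equation}

The jobs are divided into $2k+2$ \emph{stages}, and every list ranks earlier stages first. What a job pays therefore does not depend on later stages. Each stage opens with three \emph{padding} jobs, one for each of $M_1,M_2,M_3$, each allowed only on its machine. For a given stage, let $t_j$ be the completion time of its padding job on $M_j$, and let $\Delta=t_1-t_2$.

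Each stage has a \emph{reference assignment}. We choose the padding of a stage so that $\Delta$ and $t_3-t_1$ take prescribed values when all earlier stages follow their reference assignments. Any values can be prescribed: take for $t_1$ the least integer for which all three padding jobs get positive size. Unless stated otherwise, we prescribe $t_3-t_1=0$. The stages are as follows, where $1\le i\le k$.
\begin{enumerate}
\item Stage $2i-1$ has a job $u_i$ of size $r$ and a job $v_i$ of size $r+1$, listed as $(u_i,v_i)$ on $M_1$ and as $(v_i,u_i)$ on $M_2$. The reference assignment puts $v_i$ on $M_1$ and $u_i$ on $M_2$. We prescribe $\Delta=\theta(r+\frac12)$.
\item Stage $2i$ has a job $f_i$ of size $1+a_i$, allowed on $M_1$ and $M_2$. The reference assignment puts it on $M_2$. We prescribe $\Delta=\theta(1+a_i)+\frac{1+r}2$.
\item Each of the last two stages has a copy of the jobs of Example~\ref{ex:test}, with reference assignment (I). In both we prescribe $t_3+3/s_3=t_1+\frac72$. We prescribe $\Delta=\theta+3-(1+r)B$ in the first and $\Delta=\theta+1-(1+r)B$ in the second.
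\end{enumerate}
The construction takes polynomial time.

Say that an assignment of the first few stages has \emph{shift} $e$ if, compared with the reference assignments, the total size on $M_1$ is larger by $e$, that on $M_2$ is smaller by $e$, and that on $M_3$ is the same. In the next stage, $t_1$ then exceeds its reference value by $e$, and $\Delta$ exceeds its prescribed value by $(1+r)e$. Call item $i$ \emph{skipped} if stages $2i-1$ and $2i$ follow their reference assignments, and \emph{selected} if $u_i,f_i$ are on $M_1$ and $v_i$ is on $M_2$. A selected item adds $a_i$ to the shift.

\begin{claim}\label{cl:choice}
All jobs of the first $2k$ stages are stable if and only if every item is either skipped or selected.
\end{claim}
\begin{proof}
By induction, it suffices to examine stages $2i-1$ and $2i$ when each earlier item is skipped or selected. By \eqref{eq:small}, the shift $e$ of the earlier items satisfies $0\le(1+r)e<\frac12\min\{1,\theta\}$. Thus $\theta r<\Delta<\theta(r+1)$ in stage $2i-1$.

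We apply \eqref{eq:pref}. If $v_i$ is on $M_1$, then $u_i$ prefers $M_2$, as $\Delta>\theta r$. If $v_i$ is on $M_2$, then $u_i$ prefers $M_1$, as $\Delta-r(r+1)<0$. If $u_i$ is on $M_2$, then $v_i$ prefers $M_1$, as $\Delta<\theta(r+1)$. If $u_i$ is on $M_1$, then $v_i$ prefers $M_2$, as $\Delta+r>\theta r+\theta$. So both jobs are stable exactly when they are on different machines.

If they follow the reference assignment, then in stage $2i$ we have
\[\Delta-\theta(1+a_i)=(1+r)\left(e+\tfrac12\right)>0,\]
and $f_i$ prefers $M_2$. Exchanging $u_i$ and $v_i$ moves one unit of size from $M_1$ to $M_2$. The difference then becomes $(1+r)(e-\frac12)<0$, and $f_i$ prefers $M_1$.
\end{proof}

\begin{claim}\label{cl:test}
Suppose that the items in $I$ are selected and the others are skipped, and let $e=\sum_{i\in I}a_i$. The jobs of the last two stages can be assigned so that all of them are stable if and only if $e=B$.
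\end{claim}
\begin{proof}
Let $\xi=(1+r)(e-B)$. By \eqref{eq:small}, $|\xi|<\frac12$ and $0\le e<\frac12$. In stage $2k+1$ we have $\Delta=\theta+3+\xi$ and $t_3+3/s_3=t_1+\frac72-e$, so \eqref{eq:window} holds. Assignment (II) is not stable, and (I) is stable if and only if $\xi\ge0$.

As (I) is the reference assignment, it leaves the shift equal to $e$. In stage $2k+2$ we then have $\Delta=\theta+1+\xi$, and \eqref{eq:window} holds again. Now (I) is not stable, and (II) is stable if and only if $\xi\le0$.
\end{proof}

By Claims~\ref{cl:choice} and~\ref{cl:test}, the game has an NE exactly when some subset of the items has sum $B$.
\end{proof}

Rationality of the speeds is used only to encode the game. Applied to a no-instance, the construction gives a game without an NE for any $m\ge3$ real speeds that are not all equal. On the other hand, an NE always exists on two related machines \cite{RST} and on identical machines \cite{CQ}. Hence a speed vector guarantees an NE if and only if $m\le2$ or all speeds are equal.

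\section{Existence and Computation of Approximate Equilibria}\label{sec:alg}
In this section the machines are unrelated. We would like to run deferred acceptance, rejecting a job from a machine when it would start too late there. The obstacle is that loads can decrease. A short job may push out a long one, and after a sequence of such events a machine can be almost empty, although it has rejected other jobs for being too full. We limit this effect by using only powers of two as rejection thresholds, and by keeping each job short relative to its threshold.

A \emph{power of two} is a number $2^z$ with $z\in\mathbb Z$. Let
\[
\gamma=\frac{\sqrt{17}-3}2\approx0.56,\qquad
\alpha_0=1+\frac2\gamma=\frac2{1-\gamma}=\frac{5+\sqrt{17}}2<4.57 .
\]

\begin{algorithm}[H]
\caption{Computing an $\alpha_0$-NE on unrelated machines}\label{alg:da}
\begin{algorithmic}[1]
\STATE For all $i,j$, let $\tau_{ij}$ be the least power of two with $p_{ij}\le\gamma\tau_{ij}$. All jobs are unassigned.
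\WHILE{some job $i$ is unassigned}
\STATE Assign $i$ to a machine $j$ that minimizes $\tau_{ij}+p_{ij}$.
\FOR{each job $k$ on $j$, in the order of $\pi_j$}
\STATE Let $L$ be the total processing time of the jobs that are now on $j$ and precede $k$.
\STATE If $L\ge\tau_{kj}$, remove $k$ from $j$ and set $\tau_{kj}$ to the least power of two greater than $L$.
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Every game on unrelated machines has an $\alpha_0$-NE. Algorithm~\ref{alg:da} computes one in polynomial time, using $O(n^2m\log(2n))$ iterations of its while loop.
\end{theorem}
\begin{proof}
We first bound the number of iterations, which is at most $n$ plus the number of removals. A removal of $k$ from $j$ strictly increases $\tau_{kj}$. If $q$ is the largest processing time counted in $L$, then $q\le L\le nq$, so the new threshold is a power of two in $(q,2nq]$. There are at most $n$ choices of $q$ on machine $j$. Hence $k$ is removed from $j$ only $O(n\log(2n))$ times, and the bound follows. Each step takes polynomial time; comparisons involving $\gamma$ can be made exactly by squaring.

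Thresholds never decrease, and those of a job change only when it is removed. At the end of every iteration, each job $i$ on a machine $j$ therefore starts before time $\tau_{ij}$ and satisfies
\begin{equation}\label{eq:inv}
p_{ij}\le\gamma\tau_{ij},\qquad\tau_{ij}+p_{ij}\le\tau_{ij'}+p_{ij'}\quad\text{for all }j'\in M.
\end{equation}

To bound the decrease of loads, define $f(x)$ for $x\ge0$ as the length (Lebesgue measure) of the set
\[
[0,x]\setminus\bigcup_{z\in\mathbb Z}\bigl[2^z,(1+\gamma)2^z\bigr].
\]
The function $f$ is nondecreasing, $f(0)=0$, and $f(x+p)\le f(x)+p$ for $p\ge0$. The deleted intervals are disjoint, so every power of two $\tau$ satisfies
\begin{equation}\label{eq:flat}
f((1+\gamma)\tau)=f(\tau)=\tau-\gamma\left(\frac\tau2+\frac\tau4+\cdots\right)=(1-\gamma)\tau .
\end{equation}

\begin{claim}\label{cl:prefix}
Fix a machine $j$. Let $L_t(k)$ be the total processing time of those among the first $k$ jobs of $\pi_j$ that are on $j$ at the end of iteration $t$. Then $L_t(k)\ge f(L_u(k))$ for all $k$ and all $u\le t$.
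\end{claim}
\begin{proof}
We use induction on $k$, for all pairs $u\le t$ simultaneously. The case $k=0$ is trivial. Let $i$ be the $k$-th job of $\pi_j$.

If $i$ is not on $j$ at the end of iteration $u$, then
\[L_t(k)\ge L_t(k-1)\ge f(L_u(k-1))=f(L_u(k)).\]
If $i$ is on $j$ at the end of both $u$ and $t$, then
\[L_t(k)=L_t(k-1)+p_{ij}\ge f(L_u(k-1))+p_{ij}\ge f(L_u(k)).\]
In the remaining case, $i$ is on $j$ at the end of $u$ but not at the end of $t$. Let $\tau$ be the value of $\tau_{ij}$ at the end of $u$. Then $L_u(k)<\tau+p_{ij}\le(1+\gamma)\tau$. Let $v$ be the first iteration after $u$ in which $i$ is removed, so that $v\le t$. As the jobs are scanned in priority order, the load that causes this removal is $L_v(k-1)$. Hence $L_v(k-1)\ge\tau$. The induction hypothesis for the pair $v\le t$ and \eqref{eq:flat} give
\[
L_t(k)\ge L_t(k-1)\ge f(L_v(k-1))\ge f(\tau)=f((1+\gamma)\tau)\ge f(L_u(k)).\qedhere
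\]
\end{proof}

Now consider the final profile $\sigma$ and the final thresholds. Fix a job $i$ and a machine $j\ne\sigma_i$. Let $L$ be the load that precedes $i$ on $j$ in $\sigma$, so that $i$ pays $L+p_{ij}$ there. Since $i$ starts before its threshold on $\sigma_i$, \eqref{eq:inv} gives $C_i(\sigma)<\tau_{ij}+p_{ij}$.

If $i$ was never removed from $j$, then $\tau_{ij}$ has its initial value, which is less than $2p_{ij}/\gamma$. Thus $C_i(\sigma)<(1+2/\gamma)p_{ij}\le\alpha_0(L+p_{ij})$.

Otherwise, consider the iteration in which $i$ was last removed from $j$. At its end, the load preceding $i$ on $j$ was at least $\tau_{ij}/2$. Claim~\ref{cl:prefix} and \eqref{eq:flat} give $L\ge f(\tau_{ij}/2)=(1-\gamma)\tau_{ij}/2$. Thus
\[C_i(\sigma)<\frac{2L}{1-\gamma}+p_{ij}\le\alpha_0(L+p_{ij}).\]
In both cases the required inequality holds, so $\sigma$ is an $\alpha_0$-NE.
\end{proof}

\section{Hardness of Approximate Equilibria}\label{sec:gap}
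We now show that the factor in Theorem~\ref{thm:alg} cannot be brought close to $1$, and that a small factor is hard to achieve even in games that have an exact NE.

\begin{theorem}\label{thm:gap}
Fix $\alpha\ge1$, and let the number of machines be part of the input. It is strongly NP-hard to distinguish games that have an NE from games that have no $\alpha$-NE,
\begin{enumerate}
\item[(a)] on related machines, if $\alpha<4/3$;
\item[(b)] on unrelated machines, if $\alpha<2$.
\end{enumerate}
In particular, in both cases there are games with no $\alpha$-NE.
\end{theorem}

The proof rests on a machine that looks cheap to a certain job while the job is elsewhere, and is expensive while the job is on it.

A \emph{gadget} is a restricted game with rational data, a distinguished \emph{main machine} $A$, and a distinguished job $x$, the \emph{guest}. Within the gadget the guest is allowed only on $A$, where its processing time is $1$. In a gadget on related machines we require $A$ to have speed $1$. The other jobs are \emph{inner} jobs.

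A \emph{configuration} assigns the inner jobs to allowed machines and declares the guest to be \emph{present} on $A$ or \emph{absent}. It is \emph{$\alpha$-stable} if all inner jobs are $\alpha$-stable. Its \emph{price} is what the guest pays on $A$, namely $1$ plus the load that precedes the guest there.

\begin{definition}
A gadget is an \emph{$\alpha$-trap with prices $(\ell,h)$} if
\begin{enumerate}
\item[(T1)] every $\alpha$-stable configuration has price $\ell$ if the guest is absent, and price $h$ if the guest is present;
\item[(T2)] there is a $1$-stable configuration in which the guest is absent.
\end{enumerate}
\end{definition}

When we place a trap inside a larger game, the guest may be allowed on outside machines, and outside jobs may be appended to the end of the list of $A$. Neither change affects what the inner jobs pay in a given configuration.

\begin{lemma}\label{lem:related}
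For every $1\le\alpha<4/3$ there is an $\alpha$-trap on related machines with $h>\alpha\ell$.
\end{lemma}

\begin{lemma}\label{lem:unrelated}
For every $1\le\alpha<2$ there is an $\alpha$-trap on unrelated machines with $h>\alpha\ell$.
\end{lemma}

We first derive the theorem and then build the two traps.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix the trap given by the relevant lemma. It has constant size, and $\ell\ge1$. We reduce from 3-SAT \cite{GJ}. Given a formula with $q$ clauses, we build the following restricted game.
\begin{enumerate}
\item For each variable there are two machines of speed $q$, one for each of its literals. A \emph{variable job} of size $3q\ell$ is allowed on these two machines and is first on both.
\item For each clause there is a \emph{clause job} of size $1$. It is allowed on the machines of its literals, where the clause jobs are listed in a common order. It is also the guest of two copies of the trap that are private to this clause.
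\end{enumerate}

Suppose that the formula has a satisfying assignment. Put each variable job on the machine of its false literal; it pays $3\ell$ on either machine. Put every trap in the configuration of (T2). Add the clause jobs in their common order, each on the machine of one of its literals where it pays least. A clause job pays at most $q\cdot\frac1q=1$ on the machine of a true literal, and at least $1$ in a trap. So this profile is an NE.

Conversely, consider an $\alpha$-NE. Call a literal true if its machine does not hold the variable job. This defines a truth assignment. Every clause job is absent from at least one of its two traps. By (T1) it pays $\ell$ there, so its cost is at most $\alpha\ell$. It is therefore neither in a trap, where its cost would be $h>\alpha\ell$, nor on the machine of a false literal, where its cost would exceed $3\ell$. Hence every clause has a true literal.

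It remains to apply Lemma~\ref{lem:restrict}. In case (a) the machines are related and $\rho=O(q)$, so the reduction takes polynomial time in both cases. After clearing denominators, all numbers are integers bounded by a polynomial in the size of the formula.
\end{proof}

\subsection{A Trap on Related Machines}
The guest will push a small job from $A$ to a slow machine. We want this event to push a substantial load back onto $A$, ahead of the guest. That requires machines of large total speed, and the main step of the construction increases the total speed of the machines that respond to the guest.

\begin{proof}[Proof of Lemma~\ref{lem:related}]
Every inner job will be allowed on at most two machines. If it pays at least $4/3$ times as much on one as on the other, then it must take the cheaper one in an $\alpha$-stable configuration. We say that it is \emph{forced} there.

The main machine $A$ has speed $1$ and list $(g,w_1,\dots,w_K,x,z)$. Job $g$ has size $1/20$ and is allowed only on $A$. The jobs $w_1,\dots,w_K$ are specified at the end; their total size is $7/20$. Job $z$ has size $1/8$ and is also first on a new machine of speed $1/6$, where it pays $3/4$.

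If the guest is absent, $z$ pays at most $\frac25+\frac18<\frac9{16}$ on $A$, so it is forced onto $A$. If the guest is present, $z$ pays more than $1$ on $A$, so it is forced onto the new machine. Both conclusions hold wherever the jobs $w_k$ are.

Call a machine a \emph{signal} of type $(s,t)$ if it has speed $s$, the first job in its list has processing time $t$ there, and in every $\alpha$-stable configuration this job is on the machine exactly when the guest is present. We call $t$ the \emph{height}. A signal is \emph{unused} if its list contains no other job so far. We have just built an unused signal of type $(\frac16,\frac34)$. From now on we only append jobs to unused signals and create new machines, so signals remain signals.

\medskip\noindent\emph{Splitting a signal.}
Take an unused signal of type $(s,t)$ and rationals $0=P_0<P_1<\dots<P_k$ with
\begin{equation}\label{eq:split}
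1+P_i-P_{i-1}\ge\tfrac{16}9P_i\qquad(1\le i\le k).
\end{equation}
Append $k$ jobs to its list, the $i$-th of size $(P_i-P_{i-1})st$. Make the $i$-th job also first on a new machine of speed $\frac34s(1-P_{i-1}/P_i)$, where it pays $\frac43P_it$.

If the guest is absent, this job pays at most $P_it$ on the old signal and is forced there. If the guest is present, it pays at least $(1+P_i-P_{i-1})t\ge\frac43\cdot\frac43P_it$ on the old signal and is forced onto its new machine. So the new machines are unused signals of types
\[
\left(\tfrac34s\,(1-P_{i-1}/P_i),\ \tfrac43P_it\right),\qquad 1\le i\le k.
\]

\medskip\noindent\emph{Increasing the total speed.}
We use two splits, both of which satisfy \eqref{eq:split}. The first has $k=1$ and $P_1=9/7$. It turns type $(s,t)$ into $(\frac34s,\frac{12}7t)$, and we call it a \emph{lift}. The second has $(P_1,P_2,P_3)=(0.09,\,0.27,\,0.9)$. It turns type $(s,t)$ into the three types
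\[
\left(\tfrac34s,\ 0.12\,t\right),\qquad\left(\tfrac12s,\ 0.36\,t\right),\qquad\left(\tfrac{21}{40}s,\ 1.2\,t\right).
\]
Lift the first of these four times in succession, and the second twice. Since $0.12\,(12/7)^4>1$ and $0.36\,(12/7)^2>1$, we are left with three unused signals of height greater than $t$. Their total speed is
\[
\left(\tfrac{243}{1024}+\tfrac9{32}+\tfrac{21}{40}\right)s>1.04\,s .
\]
In one round, apply this procedure to every unused signal. Starting from type $(\frac16,\frac34)$, a constant number of rounds gives unused signals of speeds $s_1,\dots,s_K$, all of height at least $3/4$, whose total speed $S$ is at least $10$. (As $1.04^{105}>60$, it is enough to run $105$ rounds. The constant $K$ is thus very large.)

\medskip\noindent\emph{Closing the loop.}
Give $w_k$ the size $\frac7{20}s_k/S$ and append it to the $k$-th of these signals. If the guest is absent, $w_k$ pays $\frac7{20S}\le\frac7{200}$ on its signal and more than $\frac1{20}$ on $A$, so it is forced onto its signal. If the guest is present, it pays more than $\frac34$ on its signal and at most $\frac25$ on $A$, so it is forced onto $A$. Hence (T1) holds with $\ell=\frac{21}{20}$ and $h=\frac{28}{20}=\frac43\ell$.

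For (T2), let the guest be absent, put $g$ and $z$ on $A$, and put every other inner job on the signal to which it was appended. No signal then holds the first job of its list. The inequalities derived above for an absent guest therefore apply, and they show that every inner job is on its cheapest machine.
\end{proof}

\subsection{A Trap on Unrelated Machines}
Here we use recursion. A job that sits in a trap pays more than it was offered when it entered, so it is more willing to leave. Such a job detects the guest of another gadget more accurately than an ordinary job does, and this allows us to build a stronger trap.

\begin{proof}[Proof of Lemma~\ref{lem:unrelated}]
Fix a rational $a$ with $\alpha<a<2$. The \emph{idle load} of a trap is the largest total load of its main machine in an $\alpha$-stable configuration with the guest absent. Call a rational $\beta\ge1$ \emph{attainable} if for every $\epsilon>0$ there is an $\alpha$-trap with prices $(1,\beta)$ and idle load at most $\epsilon$. A single machine with no inner jobs shows that $1$ is attainable.

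We prove that if $\beta\le\alpha$ is attainable, then so is some $\beta'\ge2\beta/a$. Since $2/a>1$, finitely many such steps give an attainable number greater than $\alpha$, as required.

Let $\lambda=a^2/\beta>1$. Define $y_0=0$ and $y_k=(1+y_{k-1})/\lambda$. This sequence is strictly increasing and tends to $1/(\lambda-1)$. Since $\beta(a^2-\beta)\le a^4/4$,
\[
1+\frac1{\lambda-1}=\frac{a^2}{a^2-\beta}\ge\frac{4\beta}{a^2}>\frac{2\beta}a .
\]
So we can fix $K$ such that $\beta'=1+y_K\ge2\beta/a$. Let $r_k=ay_k/\beta$, and note that
\begin{equation}\label{eq:rk}
\beta r_k=ay_k,\qquad ar_k=1+y_{k-1}.
\end{equation}
Given $\epsilon>0$, choose a rational $\delta>0$ so small that for all $1\le k\le K$,
\begin{equation}\label{eq:delta}
K\delta\le\min\{\epsilon,r_k\},\qquad\alpha(y_k+K\delta)<ay_k,\qquad2\alpha\delta<y_k-y_{k-1}.
\end{equation}

For each $1\le k\le K$, take a trap $T_k$ with prices $(1,\beta)$ and idle load at most $\delta/r_k$, and multiply all its processing times by $r_k$. Denote its main machine by $A_k$ and its guest by $z_k$. In an $\alpha$-stable configuration of $T_k$, job $z_k$ pays $ay_k$ on $A_k$ if it is present. If it is absent, it pays $r_k$ there, and the load of $A_k$ is at most $\delta$.

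The new gadget consists of $T_1,\dots,T_K$ and a new main machine $A$ with list
\[(w_1,\dots,w_K,\ x,\ z_1,\dots,z_K).\]
On $A$, job $w_k$ has processing time $y_k-y_{k-1}$, the guest $x$ has processing time $1$, and $z_k$ has processing time $\delta$. Job $w_k$ is also appended to the list of $A_k$, with processing time $\delta$.

Consider an $\alpha$-stable configuration of the new gadget. It induces an $\alpha$-stable configuration of each $T_k$. We first observe that
\begin{equation}\label{eq:link}
\text{$w_k$ is on $A$ if and only if $z_k$ is on $A_k$.}
\end{equation}
Indeed, if $z_k$ is on $A_k$, then $w_k$ pays more than $ay_k$ on $A_k$ and at most $y_k$ on $A$. Otherwise $w_k$ pays at most $2\delta$ on $A_k$ and at least $y_k-y_{k-1}>2\alpha\delta$ on $A$.

Suppose that the guest is present. We show by induction on $k$ that $w_k$ is on $A$. Assume that $w_1,\dots,w_{k-1}$ are on $A$. If $z_k$ were on $A$, its cost would exceed $1+y_{k-1}$, which equals $ar_k$ by \eqref{eq:rk}, whereas it would pay $r_k$ on $A_k$. So $z_k$ is on $A_k$, and $w_k$ is on $A$ by \eqref{eq:link}. The price is therefore $1+y_K=\beta'$.

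Suppose that the guest is absent and that some $w_k$ is on $A$. Take the largest such $k$. By \eqref{eq:link}, $z_k$ is on $A_k$ and has cost $ay_k$. On $A$ it pays at most $y_k+K\delta$, so by \eqref{eq:delta} it is not $\alpha$-stable, a contradiction. Hence no $w_k$ is on $A$. The price is $1$, and the load of $A$ is at most $K\delta\le\epsilon$. This proves (T1) and the bound on the idle load.

For (T2), let the guest be absent, put each $z_k$ on $A$ and each $w_k$ on $A_k$, and use the configuration of (T2) in each $T_k$. Then $z_k$ has cost at most $K\delta\le r_k$, and $w_k$ has cost at most $2\delta<y_k-y_{k-1}$. All inner jobs are thus stable, and $\beta'$ is attainable.
\end{proof}

\section{Conclusion and Open Problems}
We have shown that on related machines with fixed rational speeds, an NE is either guaranteed or NP-complete to detect, and that the guarantee holds exactly for at most two machines and for equal speeds. With an unbounded number of machines the hardness extends to approximate equilibria with a small constant factor, while a larger constant factor is always achievable in polynomial time. Several questions remain.
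\begin{itemize}
\item What is the least factor for which an approximate NE always exists? It lies between $4/3$ and $\frac{5+\sqrt{17}}2$ on related machines, and between $2$ and $\frac{5+\sqrt{17}}2$ on unrelated machines.
\item The reduction in Theorem~\ref{thm:fixed} depends on exponentially small differences in cost. For fixed speeds, can existence be decided in pseudo-polynomial time? Can a $(1+\epsilon)$-NE be found efficiently whenever an exact NE exists?
\item Algorithm~\ref{alg:da} remembers earlier rejections through its thresholds. Is there a constant $\alpha$ such that best-response moves, made only by jobs that are not $\alpha$-stable, always converge?
\end{itemize}

\end{document}
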